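# Quickest Multicommodity Flows with Inflow-Dependent Transit Times and Finite Buffers: An FPTAS with Exponentially Small Overflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Langkau, and Skutella give a fully polynomial time approximation scheme (FPTAS) for quickest multicommodity flows with inflow-dependent transit times and bounded cost. It needs unlimited storage at the nodes. We treat networks in which node $v$ has a buffer of arbitrary size $b_v$, possibly zero. Transit time functions are non-decreasing and piecewise polynomial, costs are non-negative, and flow may revisit nodes. For any $\varepsilon,\beta>0$, we compute a succinctly described flow over time that satisfies demands, capacities, and budget exactly and stores at most $b_v+\beta$ units at each node $v$. Its time horizon is at most $1+\varepsilon$ times the optimum for the buffers $b_v$. The running time is polynomial in the input size, $1/\varepsilon$, and $\log(1/\beta)$. The overflow $\beta$ cannot be avoided: for $\beta=0$ there is no polynomial time approximation scheme, unless P = NP.

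**Key Words.** Network flows over time, Approximation, Transit times, Storage capacities, Moments.

## 1. Introduction

In a flow over time, as defined by Ford and Fulkerson [4], flow needs time to traverse an arc, and the capacity of the arc limits the rate at which flow may enter it. The quickest multicommodity flow problem asks for the shortest time horizon within which given demands can be shipped. Its answer depends on how much flow may wait at intermediate nodes. At road junctions and in routers, this amount is usually small compared with the amount in transit.

*Known results for flows with unlimited storage.* Hall, Hippler, and Skutella [8] show that the problem is NP-hard already for constant transit times. For that case, Fleischer and Skutella [3] obtain an FPTAS, which also respects a bound on the cost, by rounding transit times and condensing the time-expanded network.

Köhler, Langkau, and Skutella [12] let the transit time of an arc depend on its current inflow rate and give a $(2+\varepsilon)$-approximation for one commodity. Hall, Langkau, and Skutella [9] improve this to an FPTAS for several commodities with bounded cost. They also prove strong NP-hardness for one commodity. Their scheme uses storage in several ways. Waiting replaces cycles, compensates for rounded transit times, lets an arc alternate between inflow rates, and makes it possible to trade time for capacity.

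*Restricted storage.* With constant transit times, a single commodity never needs to wait [3]; Chen et al. [2] extend this to generalized flows. For several commodities, forbidding storage increases the optimal time horizon by a factor of at most 2 [3], and this is tight [6]. If storage is forbidden and paths must be simple, there is no FPTAS unless P = NP [8].

Groß and Skutella [5] allow non-simple paths and give an FPTAS for *maximum* multicommodity flows over time without storage, again for constant transit times. Together with [9], this is the result closest to ours. Approximating the flow value does not solve the quickest flow problem, however. Without storage, an arbitrarily small increase in demand can almost double the optimal time horizon [6]. We are not aware of an earlier approximation scheme for inflow-dependent transit times with finite buffers.

*Contribution of this paper.* Let $T^*(b)$ be the optimal time horizon if node $v$ may store at most $b_v\in[0,\infty]$ units of flow. We assume non-decreasing, piecewise polynomial transit time functions and non-negative costs, and we do not require simple paths. Our main result (Theorem 1 in Section 5) is an algorithm that finds a flow with time horizon at most $(1+\varepsilon)T^*(b)$ and storage at most $b_v+\beta$. Demands, capacities, and budget are not relaxed. The running time is polynomial in the input size, $1/\varepsilon$, and $\log(1/\beta)$, so $\beta$ may be exponentially small.

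For $b\equiv\infty$ this is the guarantee of [9]. That paper admits more general transit time functions by first rounding them to step functions, a step which itself relies on storage. For $b\equiv0$ we come within a factor of $1+\varepsilon$ of the quickest storage-free flow while storing exponentially little. If all buffers are positive, we can instead respect them exactly and lose an exponentially small fraction of the demands (Corollary 1).

In Section 6 we show that some overflow is necessary unless P = NP, even for one commodity without storage, or for several commodities with unit buffers. We also show that piecewise constant solutions may need exponentially many breakpoints. The algorithm therefore returns a description from which each flow rate can be evaluated in polynomial time.

The algorithm does not round the transit times of the flow it constructs. It imposes conservation, capacity, and buffer constraints only on the first few *moments* of the flow with respect to time (Section 4). Averaging a solution with a kernel that is exponentially close to a polynomial then makes all constraints hold at every point in time, up to exponentially small errors. These errors are repaired using exponentially little storage. Section 3 explains how the result is turned into a flow over time and how the budget is kept exact.

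Several ingredients come from earlier work. Averaging flows and stretching time are used in [3], and the round robin treatment of inflow rates is due to [9]. The kernel is Landau's [13]. Moment and polynomial approximations are known in optimal control [14] and in continuous linear programming [1]. Our use of the ellipsoid method follows Karmarkar and Karp [11].

## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ arcs. Arc $e$ has a capacity $u_e>0$ and a non-negative, non-decreasing transit time function $\tau_e$ on $(0,u_e]$. This interval is partitioned into left-open, right-closed *pieces*. On each piece, $\tau_e$ is a polynomial given by the list of all its coefficients. Step functions and piecewise linear functions are special cases. We write $\tau_e^0:=\tau_e(0):=\lim_{x\downarrow0}\tau_e(x)$.

Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$, a demand $d_i>0$, and cost coefficients $c_{e,i}\ge0$. There is a budget $C\geq 0$, and node $v$ has a buffer of size $b_v\in[0,\infty]$. All finite numbers are rational and encoded in binary.

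**2.1. *Flows over Time with Buffers.*** A flow over time $f$ with time horizon $T$ consists of measurable functions $f_{e,i}\colon[0,T)\to\mathbb R_{\ge0}$. Put $f_e:=\sum_i f_{e,i}$. Flow that enters $e$ at time $\theta$ leaves it at time $\theta+\tau_e(f_e(\theta))$, which must be less than $T$ whenever $f_e(\theta)>0$. The excess of commodity $i$ at node $v$ at time $\xi$ is

$$\mathrm{ex}_{v,i}(\xi):=\sum_{e\in\delta^-(v)}\ \int_{\theta:\ \theta+\tau_e(f_e(\theta))\le\xi}f_{e,i}(\theta)\,d\theta-\sum_{e\in\delta^+(v)}\int_0^\xi f_{e,i}(\theta)\,d\theta,$$

where $\delta^-(v)$ and $\delta^+(v)$ are the sets of arcs entering and leaving $v$. We call $f$ *feasible* if

- $f_e\le u_e$ for all $e$;
- $\mathrm{ex}_{v,i}\ge0$ for all $i$ and $v\neq s_i$;
- $\mathrm{ex}_{t_i,i}(T)=d_i$, and $\mathrm{ex}_{v,i}(T)=0$ for $v\notin\{s_i,t_i\}$;
- the cost $\sum_{e,i}c_{e,i}\int_0^T f_{e,i}(\theta)\,d\theta$ is at most $C$.

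This is the model of [9]. The *storage* at $v$ at time $\xi$ is the sum of $\mathrm{ex}_{v,i}(\xi)$ over all $i$ with $v\notin\{s_i,t_i\}$. A feasible flow is *$b$-feasible* if the storage at each node $v$ never exceeds $b_v$. The infimum of the time horizons of $b$-feasible flows is $T^*(b)$.

**2.2. *Conventions and Tools.*** We assume that $1/\varepsilon$ is an integer and at least 20. From here until the proof of Theorem 1, we fix a guess $T$ for the time horizon and choose the unit of time such that $T=1$. This rescales rates and transit times, but not amounts of flow. The guess is *valid* if there is a $b$-feasible flow with time horizon 1. Such a flow stores at most $U:=\sum_eu_e$ units at any node, so we replace $b_v$ by $\min\{b_v,U\}$. "Polynomial" always allows polynomial dependence on the size of this rescaled instance and on $1/\varepsilon$.

We use two standard results.

(T1) Whether a system of strict and weak polynomial inequalities in two real variables has a solution can be decided in time polynomial in the number of inequalities, their degrees, and the encoding length of their rational coefficients [16].

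(T2) Emptiness of a rational polyhedron given by a strong separation oracle can be decided in oracle-polynomial time, given its dimension and a bound on the encoding length of each defining inequality [7, Section 6.4].

## 3. State Graphs and Plans

Our computations make small errors in the cost. If the budget has slack, we can compensate by moving a little flow to a cheap path. If it has none, we work in a graph in which all routes of a commodity have the same cost.

**3.1. *The State Graphs.*** Let $G_i$ be $G$ without the arcs entering $s_i$ or leaving $t_i$. As in algorithms for restricted shortest paths [10], put $J:=n/\varepsilon$ and give arc $e$ the *rounded length* $\lfloor J\tau_e^0\rfloor$. For $j=0,\dots,J$, let $R_i(v,j)$ be the least cost for commodity $i$ of an $s_i$–$v$-walk in $G_i$ of rounded length at most $j$. These numbers are obtained by a shortest path computation on $V\times\{0,\dots,J\}$. Put

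$$R_i:=R_i(t_i,J),\qquad C_0:=\sum_id_iR_i .$$

If $C<C_0$, in particular if some $R_i$ is infinite, we reject the guess. Otherwise $R_i$ is attained by a simple path $P_i$. Its $\tau^0$-length is at most $(J+n)/J=1+\varepsilon$.

We define a graph $H_i$ for each commodity. Its nodes are called *states* and its arcs *links*. Every state lies over a node of $G$, and every link lies over an arc.

- If $C>C_0$, then $H_i:=G_i$, with source $s_i$ and sink $t_i$.
- If $C=C_0$, the states are the sink $(t_i,R_i)$ and all pairs $(v,c)$ with $v\ne t_i$ and $c=R_i(v,j)<\infty$ for some $j$. The source is $(s_i,0)$. Each arc $e=(v,w)$ of $G_i$ yields a link from $(v,c)$ to $(w,c+c_{e,i})$ whenever both pairs are states.

In the second case, every $s_i$–$t_i$-walk in $G_i$ with rounded length at most $J$ and cost $R_i$ lifts to a source–sink walk in $H_i$. Indeed, a prefix that ends in $v$ and has rounded length $j$ must have cost $R_i(v,j)$, since otherwise it could be exchanged for a cheaper one. Thus $P_i$ lifts to $H_i$ in both cases.

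Let $\alpha(p)$ be the $\tau^0$-distance in $H_i$ from the source to state $p$, and let $\omega(p)$ be the $\tau^0$-distance from $p$ to the sink. We delete all states that violate

$$\alpha(p)+\omega(p)\le1+\varepsilon. \tag{1}$$

This preserves $P_i$ and the shortest paths defining $\alpha(p)$ and $\omega(p)$ for the remaining states. Let $\nu$ be the total number of states of all commodities. States other than sources and sinks are *inner* states. No inner state of $H_i$ lies over $s_i$ or $t_i$.

**OBSERVATION 1.** *Suppose that each demand $d_i$ is split among $s_i$–$t_i$-walks in $G_i$ of $\tau^0$-length at most 1, at total cost at most $C$. Then the guess is not rejected, and every walk that is used lifts to $H_i$.*

Indeed, each such walk has rounded length at most $J$ and hence cost at least $R_i$. So $C\ge C_0$, and if $C=C_0$, each walk that is used has cost exactly $R_i$. The states on a lifted walk satisfy (1).

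**3.2. *A Relaxation of Inflow-Dependent Transit Times.*** A *channel* $z$ consists of a link over some arc $e$, a rate $x_z\in(0,u_e]$, and a non-negative, piecewise polynomial function $g_z$ with bounded support. All its data are rational. Flow enters the channel at rate $g_z(\theta)$ and always needs time $\tau_z:=\tau_e(x_z)$ to traverse it. A *plan* is a finite set of channels. With $\Gamma_z(\xi):=\int_{-\infty}^\xi g_z(\theta)\,d\theta$, the cumulative arrivals and departures at state $p$ are

$$A_p(\xi):=\sum_{z\text{ into }p}\Gamma_z(\xi-\tau_z),\qquad D_p(\xi):=\sum_{z\text{ out of }p}\Gamma_z(\xi).$$

The *excess* of $p$ is $A_p-D_p$, and the *storage* at $v$ is the total excess of the inner states over $v$. The *value* of a commodity is the final excess of its sink. Cost is defined as for flows. The *load* of arc $e$ at time $\theta$ is $\sum_{z\text{ over }e}g_z(\theta)/x_z$. A plan *runs in* an interval if all departures and arrivals take place in it.

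A plan is *$\delta$-resting* if every inner state $p$ satisfies

$$D_p(\xi+\delta)\le A_p(\xi)\quad\text{for all }\xi,\qquad D_p(\infty)=A_p(\infty). \tag{2}$$

If $C=C_0$, the cost of a link is the difference of the second coordinates of its ends. Summing over all links gives the following.

**OBSERVATION 2.** *If $C=C_0$, every $\delta$-resting plan with values $d_i$ has cost exactly $C$.*

Plans of load at most 1 correspond to the weakly inflow-preserving flows of [9]. The next lemma combines the round robin procedure of [9] with a stretching of time, and it accounts for the storage that both require.

**LEMMA 1.** *Let $\delta>0$ and $0<\gamma\le1$. Consider a $\delta$-resting plan with $Z$ channels that runs in $[0,T']$ and has values $d_i$, cost at most $C$, loads at most $1+\gamma$, and storage at most $b_v+\gamma$ at each node $v$. Then there is a feasible flow $f$ with time horizon $(1+\gamma)(T'+\delta)$ whose storage at $v$ is at most*

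$$b_v+\gamma+2UZ(\gamma T'+\delta).$$

*The functions $f_{e,i}$ are piecewise constant. Given the plan, $\gamma$, and $\delta$, they can be evaluated at any rational time in polynomial time.*

PROOF. Discard channels that carry no flow, so that $\tau_z\le T'$ for all $z$. For $j=0,1,\dots$, let $w_{z,j}$ be the integral of $g_z$ over $[j\delta/2,(j+1)\delta/2)$. During the interval

$$[(1+\gamma)j\delta/2,\ (1+\gamma)(j+1)\delta/2),$$

each arc serves its channels one after another in a fixed order. Channel $z$ is served for $w_{z,j}/x_z$ time units, during which its commodity enters the arc at rate exactly $x_z$. By the load bound, these periods fit into the interval.

This defines $f$ and shows how to evaluate it. Capacities are respected, and the flow of channel $z$ has transit time exactly $\tau_z$. Each channel carries the same total amount as in the plan, so the cost and the final excesses are unchanged. If $w_{z,j}>0$, then $j\delta/2+\tau_z\le T'$, which gives the bound on the time horizon.

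Let $F_z$ be the cumulative inflow of channel $z$ in $f$. The non-decreasing functions $F_z((1+\gamma)\xi)$ and $\Gamma_z(\xi)$ agree at all multiples of $\delta/2$. Hence

$$\Gamma_z(\xi-\delta/2)\le F_z((1+\gamma)\xi)\le\Gamma_z(\xi+\delta/2).$$

Since $\tau_z-\gamma T'\le\tau_z/(1+\gamma)\le\tau_z$, the amount that has left the channel by time $(1+\gamma)\xi$ satisfies

$$\Gamma_z(\xi-\tau_z-\delta/2)\le F_z((1+\gamma)\xi-\tau_z)\le\Gamma_z(\xi-\tau_z+\gamma T'+\delta/2).$$

At time $(1+\gamma)\xi$, the excess of an inner state $p$ in $f$ is therefore at least $A_p(\xi-\delta/2)-D_p(\xi+\delta/2)\ge0$. Thus $f$ is feasible.

Finally, $g_z\le2x_z\le2U$. Compare $f$ at time $(1+\gamma)\xi$ with the plan at time $\xi$. The arrivals of a channel are larger by at most $2U(\gamma T'+\delta/2)$, and its departures are smaller by at most $U\delta$. Summing over all channels yields the storage bound. □

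## 4. The Moment Program

We now set up a linear system with polynomially many equations and a continuum of non-negative variables. Let $I:=[0,2]$, and let $N$ be a positive integer to be chosen later.

**4.1. *Definition of the Program.*** The variables are indexed by *atoms*. A *flow atom* $z$ consists of a link $(p,p')$ over an arc $e$, a rate $x_z\in(0,u_e]$, and a time $\theta_z$ such that, with $\tau_z:=\tau_e(x_z)$,

$$\alpha(p)\le\theta_z,\qquad\theta_z+\tau_z\le1+\varepsilon-\omega(p'). \tag{3}$$

Its weight $y_z$ represents $y_zx_z$ units of flow that depart at time $\theta_z$ and use up $y_z$ units of the arc's time.

In addition, there is an *auxiliary atom* $(o,\theta)$ for every $\theta\in I$ and every inner state, arc, or node $o$. These atoms represent stored flow, idle time, and unused buffer space, respectively. One last auxiliary atom represents unused budget. An atom is *strict* if it is auxiliary or satisfies (3) with the term $\varepsilon$ omitted.

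Given non-negative weights $y$, let $\lambda_e$ be the measure on $I$ that places weight $y_z$ at $\theta_z$ for each flow atom $z$ over $e$. Let $S_o$ be the measure on $I$ formed in the same way by the atoms $(o,\theta)$. The excess of state $p$ is

$$X_p(\xi):=\sum_{z\text{ into }p:\ \theta_z+\tau_z\le\xi}y_zx_z-\sum_{z\text{ out of }p:\ \theta_z\le\xi}y_zx_z .$$

It vanishes for $\xi<0$ and is constant for $\xi\ge2$. For arcs $e$, nodes $v$, and inner states $p$, define signed measures on $I$ by

$$\mu_e:=\lambda_e+S_e-d\xi,\qquad \mu_v:=\sum_{p\text{ inner, over }v}S_p+S_v-b_v\,d\xi,\qquad \mu_p:=X_p(\xi)\,d\xi-S_p,$$

where $d\xi$ is Lebesgue measure on $I$. The vanishing of these measures would express the capacity, buffer, and conservation constraints. The *moment program* asks only for

$$\int_I\xi^r\,d\mu_o(\xi)=0\qquad\text{for all }o\text{ and }r=0,\dots,N, \tag{4}$$

$$X_p(2)=0\ \text{ for inner }p,\qquad X_p(2)=d_i\ \text{ for the sink }p\text{ of }H_i, \tag{5}$$

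$$\text{cost of the flow atoms}+\text{unused budget}=C. \tag{6}$$

We write (4)–(6) as $\sum_zy_zM(z)=h$. Up to sign, the non-zero entries of the column $M(z)$ of an atom with rate $x$ and time $\theta$ are built from

$$\theta^r,\qquad x\int_\theta^2\xi^r\,d\xi,\qquad x\int_{\theta+\tau_e(x)}^2\xi^r\,d\xi,\qquad x,\qquad c_{e,i}x .$$

For a fixed link and a fixed piece of $\tau_e$, they are polynomials in $(x,\theta)$. Their degrees and encoding lengths are polynomial in $N$ and the input size. All definitions extend to finite measures $y$ on the atoms if sums are replaced by integrals.

**4.2. *The Relaxation Property.*** Put $Y:=2m+2nU+C$.

**LEMMA 2.** *A valid guess is not rejected in Section 3.1. Moreover, for a valid guess there are non-negative measures $y$ on the strict atoms, of total mass at most $Y$, for which $\int M\,dy$ is arbitrarily close to $h$.*

PROOF. Let $f$ be $b$-feasible with time horizon 1. Let $Q$ be a large integer such that all $Q\tau^0_e$ are integers. We use a time-expanded graph on $V\times\{0,\dots,Q-1\}$, which the algorithm never constructs. For $e=(v,w)$, let

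$$\Theta_{e,j,j'}:=\{\theta:\ f_e(\theta)>0,\ \lfloor Q\theta\rfloor=j,\ \lfloor Q(\theta+\tau_e(f_e(\theta)))\rfloor=j'\}.$$

If this set is non-empty, then $j'-j\ge Q\tau_e^0$. In that case we introduce an arc $(e,j,j')$ from $(v,j)$ to $(w,j')$ carrying $\int_{\Theta_{e,j,j'}}f_{e,i}$ units of commodity $i$. For $v\notin\{s_i,t_i\}$, a holdover arc from $(v,j)$ to $(v,j+1)$ carries the left limit of $\mathrm{ex}_{v,i}$ at time $(j+1)/Q$.

For commodity $i$, identify all copies of $s_i$, and likewise all copies of $t_i$. We obtain a static $s_i$–$t_i$-flow of value $d_i$. Decompose it into simple paths and cycles, and discard the cycles. Each path projects to an $s_i$–$t_i$-walk in $G_i$ of $\tau^0$-length at most 1, and the total cost is at most $C$. By Observation 1, the guess is not rejected and the walks lift to $H_i$.

For a link $a$ of $H_i$ over $e$, define a function $g_a$ as follows. On $\Theta_{e,j,j'}$, it is the multiple of $f_{e,i}$ whose integral equals the flow on those paths that use $(e,j,j')$ and lift it to $a$. Elsewhere it is zero. Then $\sum_{a\text{ over }e}g_a\le f_e$. Where $g_a(\theta)>0$, give the flow atom with link $a$, rate $f_e(\theta)$, and time $\theta$ the weight

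$$\frac{g_a(\theta)}{f_e(\theta)}\,d\theta .$$

These atoms are strict. Indeed, if a path lifts $(e,j,j')$ to $(p,p')$, then $\alpha(p)\le j/Q$ and $\omega(p')\le(Q-1-j')/Q$, while the flow in question departs no earlier than $j/Q$ and arrives before $(j'+1)/Q$. Moreover, $\lambda_e\le d\xi$, equations (5) hold, and the cost is at most $C$.

For an inner state $p$ and $0\le j<Q$, let the density of $S_p$ on $[j/Q,(j+1)/Q)$ be the left limit of $X_p$ at $(j+1)/Q$. On $[1,2]$ let it be zero. This left limit is the amount that the paths carry on the corresponding holdover arc while in state $p$, and it is zero for $j=Q-1$. Hence $S_p\ge0$, and the sum of the $S_p$ over the inner states over $v$ is at most $b_v\,d\xi$.

We can now choose non-negative $S_e$, $S_v$, and unused budget such that $\mu_e=0$, $\mu_v=0$, and (6) holds. The total mass of all atoms is then at most $Y$.

On each interval $[j/Q,(j+1)/Q)$, the difference between $X_p$ and the density of $S_p$ is at most the amount that enters or leaves $p$ during that interval. These amounts add up to at most $2U$. Thus $\mu_p$ has total variation at most $2U/Q$, and its moments tend to zero as $Q\to\infty$. □

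**4.3. *Solving the Program.***

**LEMMA 3.** *Given $N$ and a rational $\zeta\in(0,1)$, there is an algorithm, running in time polynomial in $N$ and $\log(1/\zeta)$, that either rejects the guess or returns finitely many rational atoms and rational weights $y_z\ge0$ with*

$$\Big\|\sum_zy_zM(z)-h\Big\|_1\le\zeta .$$

*It does not reject a valid guess.*

PROOF. We first describe an oracle. Let $\pi$ be a rational vector with

$$\|\pi\|_\infty\le1,\qquad\pi^\top h\ge\zeta. \tag{7}$$

If the guess is valid, Lemma 2 gives a measure $y$ of mass at most $Y$ with $\int\pi^\top M\,dy>\zeta/2$. So some strict atom $z$ satisfies $\pi^\top M(z)\ge\zeta/(2Y)$.

For each link and each piece $(x',x'']$ of its transit time function, we use (T1) to test whether the box $(x',x'']\times[0,1]$ contains such an atom. Auxiliary atoms are treated likewise, with at most one variable. If all tests fail, we reject the guess. Otherwise we repeatedly halve both sides of a successful box, each time using (T1) to keep a part that contains such an atom. We return the upper right corner $\tilde z$ of the final box.

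On the initial box, the derivatives of $\pi^\top M$ and of $\tau_e$ are bounded by a number of polynomial encoding length that does not depend on $\pi$. A fixed polynomial number of halvings therefore ensures that $\pi^\top M(\tilde z)>0$, and that $\theta+\tau_e(x)$ varies by at most $\varepsilon$ over the final box. The corner lies in the same piece and has the largest time in the box, so it satisfies (3). Thus the oracle returns an atom $\tilde z$ with $\pi^\top M(\tilde z)>0$. It belongs to a fixed finite set of atoms, each of polynomial encoding length.

Consider the polyhedron defined by (7) and the inequalities $\pi^\top M(z)\le0$ for all atoms in this set. We apply (T2), checking (7) directly and otherwise calling the oracle. Unless the guess is rejected, every query is answered with a violated inequality, and the polyhedron is found to be empty.

Let $\mathcal Z$ be the polynomially large set of atoms returned. The same run is a correct run for the polyhedron defined by (7) and the atoms in $\mathcal Z$ alone, so that polyhedron is empty too. By linear programming duality,

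$$\min_{y\ge0}\Big\|\sum_{z\in\mathcal Z}y_zM(z)-h\Big\|_1=\max\{\pi^\top h:\ \|\pi\|_\infty\le1,\ \pi^\top M(z)\le0\text{ for }z\in\mathcal Z\}<\zeta .$$

We obtain $y$ by solving the explicit linear program on the left. □

## 5. An FPTAS with Exponentially Small Overflow

In this section we turn an approximate solution of the moment program into a plan to which Lemma 1 applies.

**5.1. *Preliminary Definitions.*** For a signed measure $\mu$, let $\|\mu\|$ be its total variation, and let $(\mu*\varphi)(\xi):=\int\varphi(\xi-\theta)\,d\mu(\theta)$. The logarithmic dependence on $1/\beta$ comes from the following property of Landau's kernel.

**LEMMA 4.** *For $\eta\in(0,1)$, let $N$ be an even integer with $N\ge24\varepsilon^{-2}\ln(1/(\varepsilon\eta))$. Let $\varphi$ be the probability density that is proportional to $(1-\theta^2/9)^{N/2}$ on $[-\varepsilon,\varepsilon]$ and zero elsewhere. Then, for every signed measure $\mu$ on $I$ and every $\xi\in\mathbb R$,*

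$$|(\mu*\varphi)(\xi)|\le\eta\|\mu\|+\frac{3^N}{\varepsilon}\max_{0\le r\le N}\Big|\int_I\theta^r\,d\mu(\theta)\Big| .$$

PROOF. Put $q:=N/2$, and let $\tilde\varphi(\theta)=c(1-\theta^2/9)^q$ be the polynomial that agrees with $\varphi$ on $[-\varepsilon,\varepsilon]$. The constant $c$ is rational. Integrating over $[-\varepsilon/2,\varepsilon/2]$ shows that

$$c\le\varepsilon^{-1}(1-\varepsilon^2/36)^{-q}\le2^q/\varepsilon .$$

For $\varepsilon<|\theta|\le3$ it follows that

$$0\le\tilde\varphi(\theta)\le\frac1\varepsilon\Big(\frac{1-\varepsilon^2/9}{1-\varepsilon^2/36}\Big)^q\le\frac1\varepsilon\Big(1-\frac{\varepsilon^2}{12}\Big)^q\le\eta .$$

Thus $|\varphi-\tilde\varphi|\le\eta$ on $[-3,3]$.

We may assume $\xi\in[-\varepsilon,2+\varepsilon]$, because $\mu*\varphi$ vanishes elsewhere. Then $|\xi-\theta|\le3$ for $\theta\in I$, so replacing $\varphi$ by $\tilde\varphi$ changes the convolution by at most $\eta\|\mu\|$. As a polynomial in $\theta$, the expression $1-(\xi-\theta)^2/9$ has coefficients whose absolute values sum to at most 3. So $\tilde\varphi(\xi-\theta)$ has degree $N$ in $\theta$, and the absolute values of its coefficients sum to at most $3^qc\le3^N/\varepsilon$. Integrating term by term proves the claim. □

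For each arc $e$, fix a rational rate $x^0_e\in(0,u_e]$ with $\tau_e(x_e^0)\le\tau_e^0+\varepsilon/\nu$. A bound on the derivative of the first piece yields such a rate of polynomial encoding length.

Let $\Lambda\ge2$ be an integer of polynomial encoding length that is at least as large as the input size and as each of

$$\nu,\quad1/\varepsilon,\quad U,\quad C,\quad d_i,\quad1/d_i,\quad c_{e,i},\quad1/x_e^0 .$$

If $C>C_0$, we also require $\Lambda\ge1/(C-C_0)$. We write $a\lesssim a'$ if $a\le\Lambda^{O(1)}a'$, where the exponent is an absolute constant. The precision of the algorithm is

$$\sigma:=\min\{\beta,1\}^2\Lambda^{-c_0}$$

for a sufficiently large absolute constant $c_0$. We put $\sigma':=\sigma/(3\nu)$ and $\eta:=\sigma'/(16U+10)$. We then choose $N=O(\varepsilon^{-2}\log(1/(\varepsilon\eta)))$ and $\varphi$ as in Lemma 4, and put $\zeta:=\varepsilon\sigma'/(2\cdot3^N)$.

**5.2. *The Algorithm and Its Running Time.*** For a fixed guess, the algorithm is as follows.

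> (1) Construct the state graphs $H_i$.
>
> (2) Solve the moment program up to error $\zeta$ (Lemma 3).
>
> (3) Replace each flow atom $z$ by a channel with the same link and rate and with $g_z(\theta):=y_zx_z\varphi(\theta-\theta_z)$.
>
> (4) Repair this plan by adding small shipments along paths and rescaling (Lemma 6).
>
> (5) Delay the plan by $5\varepsilon$, and output it as the description of a flow over time (Lemma 1).

Steps 1 and 2 may reject the guess. Both $N$ and $\log(1/\zeta)$ are polynomial in the input size, $1/\varepsilon$, and $\log(1/\sigma)$. Hence so is the running time of steps 1 to 3. Step 4 needs only shortest path computations and rational arithmetic, and it adds $O(\nu^2)$ channels.

**5.3. *Analysis of the Algorithm.*** We assume that the guess has not been rejected. It need not be valid.

**LEMMA 5.** *The plan constructed in step 3 has the following properties.*

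(i) *Its loads are at most $1+\sigma$, its storage at $v$ is at most $b_v+\sigma$, its cost is at most $C+\sigma$, and the value of commodity $i$ is within $\sigma$ of $d_i$.*

(ii) *The excess of every inner state is always at least $-\sigma$, and its final excess lies in $[-\sigma,\sigma]$.*

(iii) *All arrivals at and departures from a state $p$ take place in $[\alpha(p)-\varepsilon,\ 1+2\varepsilon-\omega(p)]$.*

PROOF. Equations (4) with $r=0$ hold up to $\zeta<1$. So $\lambda_e+S_e$ has mass at most 3, and $\sum_pS_p+S_v$, summed over the inner states over $v$, has mass at most $2U+1$. The flow atoms therefore carry at most $3U$ units in total, and $|X_p|\le3U$. It follows that $\|\mu_o\|\le8U+5$ for all $o$. By Lemma 4 and the choice of $\eta$ and $\zeta$,

$$|\mu_o*\varphi|\le\sigma'\qquad\text{everywhere, for all }o. \tag{8}$$

The load of $e$ is $\lambda_e*\varphi$. Since $S_e\ge0$ and $\varphi$ is a probability density, (8) bounds it by $1+\sigma'$. In the same way,

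$$\sum_{p\text{ inner, over }v}S_p*\varphi\le b_v+\sigma'.$$

The excess of an inner state $p$ in the plan is the convolution of the function $X_p$ with $\varphi$. Outside $I$ we have $|X_p|\le\zeta\le\sigma'$ by (5). Together with (8), this shows that the excess differs from $S_p*\varphi\ge0$ by at most $2\sigma'$. Hence it is at least $-\sigma$, and the storage at $v$ is at most $b_v+(2\nu+1)\sigma'\le b_v+\sigma$.

Channel $z$ carries $y_zx_z$ units in total. So the claims on cost, values, and final excesses follow from (5) and (6).

For a link $(p,p')$ over $e$, we have $\alpha(p')\le\alpha(p)+\tau_e^0$ and $\omega(p)\le\tau_e^0+\omega(p')$. By (3), every flow atom that enters or leaves a state $p$ therefore does so in $[\alpha(p),1+\varepsilon-\omega(p)]$. Since $\varphi$ is supported on $[-\varepsilon,\varepsilon]$, property (iii) follows. □

The plan may still send flow out of a state before that flow has arrived. We remove these deficits by giving every inner state a small reserve in advance.

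**LEMMA 6.** *Let $\delta:=\min\{\varepsilon/\nu,\ \sigma/(2U)\}$. The plan of step 3 can be turned in polynomial time into a $\delta$-resting plan that runs in $[-5\varepsilon,1+6\varepsilon]$ and has values exactly $d_i$, cost at most $C$, loads at most $1+\gamma$, and storage at most $b_v+\gamma$, where $\gamma\lesssim\sigma$.*

PROOF. A *shipment* of $w$ units along a simple path $P$ in $H_i$, starting at time $\theta$, is defined as follows. Each link of $P$ receives a new channel with rate $x_e^0$, where $e$ is the underlying arc. Flow enters the first channel at rate $w/\varepsilon$ during $[\theta,\theta+\varepsilon)$ and waits for $\delta$ time units at each intermediate state.

Since $P$ has fewer than $\nu$ links, the shipment is complete by time $\theta+\tau^0(P)+3\varepsilon$. It satisfies (2) at its intermediate states. Its contributions to loads, storage, and cost are $\lesssim w$.

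Let $A_p$ and $D_p$ refer to the plan of step 3. For every inner state $p$ we add two shipments.

- The *supply* sends $2\sigma$ units along a shortest path from the source to $p$, starting at time $-5\varepsilon$. It is complete by time $\alpha(p)-2\varepsilon$.
- The *removal* sends $2\sigma+A_p(\infty)-D_p(\infty)\in[\sigma,3\sigma]$ units along a shortest path from $p$ to the sink, starting at time $1+3\varepsilon-\omega(p)$. By (1), this is later than $\alpha(p)$. It is complete by time $1+6\varepsilon$.

The final excess of every inner state is now zero. To verify the inequality in (2) at $p$, we may ignore shipments that only pass through $p$. There are three cases.

If $\xi+\delta\le\alpha(p)-\varepsilon$, nothing has left $p$ by time $\xi+\delta$.

If $\alpha(p)-\varepsilon<\xi+\delta\le1+3\varepsilon-\omega(p)$, the supply has arrived by time $\xi$, and the removal has sent nothing by time $\xi+\delta$. The loads in step 3 are at most 2, so $D_p$ grows at rate at most $2U$. By Lemma 5(ii),

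$$D_p(\xi+\delta)\le D_p(\xi)+2U\delta\le A_p(\xi)+2\sigma,$$

as required.

If $\xi+\delta>1+3\varepsilon-\omega(p)$, then by Lemma 5(iii) all flow, including the supply, has arrived by time $\xi$. The claim holds because the final excess is zero.

The plan is thus $\delta$-resting, and it remains so if all functions $g_z$ of one commodity are multiplied by the same non-negative factor. The value $d_i'$ of commodity $i$ satisfies $|d_i'-d_i|\le(3\nu+1)\sigma$. We multiply its functions by $d_i/d_i'$. For large $c_0$, this factor is positive and differs from 1 by an amount $\lesssim\sigma$. The values are now exact. Since all excesses of inner states are non-negative, the loads, storage, and cost exceed $1$, $b_v$, and $C$ by amounts $\lesssim\sigma$.

It remains to restore the budget. If $C=C_0$, the cost is $C$ by Observation 2. Suppose that $C>C_0$ and that the cost is $C+\Delta$ with $0<\Delta\lesssim\sigma$. Put $\rho:=\Delta/(C-C_0)\lesssim\sigma$, so that $\rho<1$ for large $c_0$. Multiply all functions by $1-\rho$, and add a shipment of $\rho d_i$ units along each path $P_i$, starting at time 0. These shipments are complete by time $1+4\varepsilon$. The values are unchanged, and the cost becomes

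$$(1-\rho)(C+\Delta)+\rho C_0\le C+\Delta-\rho(C-C_0)=C .$$

Loads and storage grow by amounts $\lesssim\sigma$. □

Combining the lemmas gives our main result. We state it in the original units of time.

**THEOREM 1.** *Consider a feasible instance of the quickest multicommodity flow problem with non-decreasing, piecewise polynomial inflow-dependent transit times, non-negative costs, a budget, and buffers $b_v\in[0,\infty]$. For all rational $\varepsilon,\beta\in(0,1)$, one can compute a description of a flow over time that*

- *satisfies all demands, arc capacities, and the budget,*
- *has time horizon at most $(1+\varepsilon)T^*(b)$, and*
- *never stores more than $b_v+\beta$ units at any node $v$.*

*The algorithm is deterministic and runs in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\beta)$. The flow rates are piecewise constant and can be evaluated from the description in polynomial time.*

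PROOF. We may assume that $\beta$ is a power of two. Consider a guess $T$ that is not rejected. Apply Lemma 1, with $T'=1+11\varepsilon\le2$, to the delayed plan of Lemma 6. The number of channels is $Z\le(\Lambda\log(1/\sigma))^{O(1)}$. Hence the overflow is at most

$$\gamma+2UZ(2\gamma+\delta)\lesssim\sigma\log^{O(1)}(1/\sigma)\lesssim\sqrt\sigma .$$

For large $c_0$ this is at most $\beta$, and also $\gamma\le\varepsilon$. In the original units, the time horizon is at most $(1+\varepsilon)(1+12\varepsilon)T$.

It remains to find a good guess. Clearly $T^*(b)\ge T_0:=d_1/\sum_eu_e$. Since the instance is feasible, the budget suffices to send each commodity along a cheapest path. Doing so for one commodity after another, at the constant rate $\min_eu_e$, needs no storage. Therefore

$$T^*(b)\le T_1:=\sum_i\Big(\frac{d_i}{\min_eu_e}+n\max_e\tau_e(u_e)\Big).$$

We try $T=T_0(1+\varepsilon)^j$ for $j=0,1,\dots$ and stop at the first guess that is not rejected. Every guess above $T^*(b)$ is valid. By Lemmas 2 and 3, we stop with $T\le(1+\varepsilon)T^*(b)$ after $O(1+\varepsilon^{-1}\log(T_1/T_0))$ trials, and all guesses have polynomial encoding length. Finally, $(1+\varepsilon)^2(1+12\varepsilon)\le1+20\varepsilon$ for $\varepsilon\le1/20$. Running the algorithm with $1/\lceil20/\varepsilon\rceil$ in place of $\varepsilon$ proves the theorem. □

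**COROLLARY 1.** *In the setting of Theorem 1, suppose that all buffers are positive, and let $\chi\in(0,1)$ be rational. In time polynomial in the input size, $1/\varepsilon$, and the encoding length of $\chi$, one can compute a description of a flow with time horizon at most $(1+\varepsilon)T^*(b)$ that is $b$-feasible for the demands $(1-\chi)d_i$.*

PROOF. For each guess, take $\beta:=\chi\min\{1,\min_vb_v\}$, with the buffers truncated as in Section 2.2. Multiply the plan of Lemma 6 by $1-\chi$, and apply Lemma 1 with demands $(1-\chi)d_i$ and buffers $(1-\chi)b_v$. The storage at $v$ is at most $(1-\chi)b_v+\beta\le b_v$. □

## 6. Complexity

We first show that Theorem 1 does not extend to $\beta=0$.

**THEOREM 2.** *Unless P = NP, there is no polynomial time approximation scheme for $T^*(b)$. This holds without costs, and for step functions $\tau_e$ with at most two pieces, in each of the following cases:*

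(a) *there is one commodity, the network is acyclic, and $b\equiv0$;*

(b) *there are several commodities and $b\equiv1$.*

We reduce from the following problem. By Petrank [15], it is NP-hard for suitable constants $B$ and $\kappa\in(0,1)$.

GAP 3-DIMENSIONAL MATCHING

*Given:* A set of $3q$ elements and a family of $\ell\le Bq$ triples of elements.

*Task:* Distinguish "yes"-instances, which contain $q$ disjoint triples, from "no"-instances, which contain at most $(1-\kappa)q$ disjoint triples.

The network has nodes $s,w,t$, one node for each element $j$, and one node for each triple $S$. The arcs $(s,j)$, $(s,S)$, and $(j,S)$ for $j\in S$ have capacity 1 and transit time 0. The arc $(w,t)$ has capacity $\ell+4q$ and transit time 0. Each arc $(S,w)$ has capacity 4. As in the reduction of [9], it has two speeds: its transit time is 0 at rates up to 1, and it is 1 at higher rates. The demand from $s$ to $t$ is $2\ell+3q$. Put $\varepsilon_0:=\kappa/(4B+16)$.

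**LEMMA 7.** *Let $b\equiv0$. A "yes"-instance has a $b$-feasible flow with time horizon 2. A "no"-instance has none with time horizon $2+\varepsilon_0$.*

PROOF. Suppose there are $q$ disjoint triples. Send flow at rate 1 through every arc $(s,S)$ during $[0,2)$. During $[0,1)$, also send flow at rate 1 through each element to the chosen triple that contains it. Flow reaches $w$ at rate $\ell-q$ during $[0,1)$ and at rate $\ell+4q$ during $[1,2)$. It can continue to $t$ at once, and it totals $2\ell+3q$ units.

Now consider a storage-free flow for a "no"-instance, and let $a(\theta)$ be its arrival rate at $w$. Rates are conserved almost everywhere, so in particular $a\le\ell+4q$. For $\theta\in[0,1)$, suppose that $r$ arcs $(S,w)$ have inflow rate above 1 at time $\theta$, and that their triples cover $c$ elements. The total inflow rate of these arcs is at most $r+c$. Hence, for almost all $\theta$,

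$$a(\theta)+a(\theta+1)\le(\ell-r)+\min\{\ell+4q,\ \ell+r+c\}=2\ell+\min\{4q-r,\ c\}.$$

Scan the $r$ triples in any order, and keep those that are disjoint from all earlier ones. Every other triple covers at most two new elements, so at least $c-2r$ triples are kept. Thus $c-2r\le(1-\kappa)q$, and

$$\min\{4q-r,\ c\}\le\frac{2(4q-r)+c}3\le3q-\frac{\kappa q}3 .$$

By time $2+\varepsilon_0$, the amount that has reached $t$ is therefore at most

$$2\ell+3q-\kappa q/3+\varepsilon_0(B+4)q<2\ell+3q. \qquad\square$$

PROOF OF THEOREM 2. Part (a) follows from Lemma 7. For (b), we keep the buffers occupied by further commodities, using a variant of the roundabout of [6].

Add a new source $s'$ and an arc $(s',s)$ with capacity $\ell+3q$ and transit time 9. Change the transit time of $(w,t)$ to 9. To every node $v\notin\{s',t\}$, attach a directed cycle $v_0=v,v_1,v_2$ with two new nodes. Its arcs have capacity 1 and transit time 6. For each $j$ modulo 3, add a commodity with demand 7 from $v_j$ to $v_{j+2}$. These commodities cannot use the original arcs, because the original network is acyclic.

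In a "yes"-instance, each new commodity enters its first arc at rate 1 during $[0,7)$. It waits for one time unit at $v_{j+1}$ and enters its second arc during $[7,14)$. This respects the capacities and the unit buffers. Together with the flow of Lemma 7, it gives time horizon 20.

Conversely, consider a $b$-feasible flow with time horizon $20+\varepsilon_0$. Each new commodity must have sent 7 units into its first arc by time $8+\varepsilon_0$, and none of them leaves its second arc before time 12. Throughout $[8+\varepsilon_0,12]$, the arcs and buffers of each cycle therefore hold at least 21 units of its three commodities. The arcs hold at most 18, so these commodities fill all three buffers.

The original commodity reaches $s$ no earlier than time 9 and must enter $(w,t)$ before time $11+\varepsilon_0$. It has no time to traverse a cycle, and it finds every buffer full. So it yields a storage-free flow with time horizon $2+\varepsilon_0$ in the original network. By Lemma 7, this is impossible for a "no"-instance. □

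Finally, the piecewise constant flow of Theorem 1 cannot in general be listed piece by piece in polynomial time.

**LEMMA 8.** *For every positive integer $1/\beta$, there is an instance with two arcs and encoding length $O(1+\log(1/\beta))$ in which every piecewise constant feasible flow with time horizon at most $\frac98T^*(b)$ and storage at most $b_v+\beta$ has $\Omega(1/\beta)$ breakpoints.*

PROOF. Take an arc $(s,w)$ with the same capacity and two speeds as the arcs $(S,w)$ above, and an arc $(w,t)$ with capacity 2 and transit time 0. Let $b_w:=\beta$, and let the demand be $11/4$.

Split $[0,1)$ into periods of length $\beta$. Use $(s,w)$ at rate 4 in the first quarter of each period, and at rate 1 at all other times in $[0,2)$. If $(w,t)$ forwards flow as fast as possible, the storage is at most $3\beta/4$ and the demand is met by time 2. So $T^*(b)\le2$.

Now take a flow as in the statement, with arrival rate $a$ and departure rate $o\le2$ at $w$. For each $\theta\in[0,1)$, either $a(\theta)=0$, or both $a(\theta)$ and $a(\theta+1)$ are at most 1. In both cases,

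$$o(\theta)+o(\theta+1)\le2+|o(\theta)-a(\theta)|+|o(\theta+1)-a(\theta+1)| .$$

At most $1/2$ unit leaves $w$ during $[2,9/4)$. Meeting the demand thus requires $\int|o-a|\ge1/4$. This integral is the total variation of the storage at $w$, a piecewise linear function with values in $[0,2\beta]$. The storage therefore has at least $1/(8\beta)$ linear pieces, and each breakpoint of the flow accounts for at most two of its breakpoints. □
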